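# Time-Optimal Constrained Attitude Maneuvering on SO(3) Is NP-Hard, Even with One Boresight and Disjoint Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves complexity lower bounds for spacecraft attitude control on SO(3) with one sensitive boresight and static, pairwise disjoint keep-out cones, whose number is part of the input. Finding the shortest safe reorientation is shown to be NP-hard. The proof involves no dynamics: the roll angle records the area swept by the boresight, and so adds up the choices made at the cones. The same mechanism makes rate-limited fixed-time tracking within an error envelope PSPACE-complete, when the deadline and a feasibility margin are written in binary and the reference may cross the cones. Under Euclidean bounds on the torque and on a matched disturbance, deciding whether a rest-to-rest maneuver can meet a deadline is NP-hard for every fixed inertia matrix and boresight with algebraic entries. If the boresight is a principal axis, so is membership in the largest robustly controlled invariant safe set. When the initial state is the query, unlimited offline preprocessing of the cones does not remove the NP-hardness obstacle, unless NP ⊂ P/poly. All reductions use exponentially small cones and margins, so they limit exact and high-precision methods and do not rule out approximation.

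## I. Introduction

A spacecraft carrying a telescope or a star tracker must reach each commanded attitude without pointing the instrument at a bright body. Its operators need to know whether the maneuver can be completed by a given time, and from which states the instrument can be protected at all.

One family of methods plans a trajectory, by geometric constructions (see, e.g., [2]), graph search (see, e.g., [3], [4]), or convex and mixed-integer programming (see, e.g., [5]). A second family builds the constraints into an explicit feedback law (see, e.g., [6], [7]). Within the second family, Barman, Kumar, and Gupta [1] consider one boresight, disjoint cones, and matched disturbances. They seek a prescribed settling time and the largest invariant admissible set, and they motivate their design by the cost of planning and by the possibility of moving computation offline. Their model bounds neither the rate nor the torque. With such bounds there is a best achievable deadline and a largest safe set of states, and one may ask whether either can be computed efficiently.

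Lower bounds are known for other motion planning problems. Shortest paths among polyhedra in space [8], curvature-constrained planar paths [9], and optimal motions of a rod [10] are NP-hard. Planning among rotating obstacles is PSPACE-hard [11]. Verifying control invariance of a polytope is coNP-complete when the dimension may grow [12]. These results do not cover pointing constraints, which have little geometric freedom. With one boresight, the obstacles are disjoint discs on a sphere, and the shortest path of the boresight alone can be found in the graph of their common tangents. No hardness result for this setting appears to have been published.

This paper shows that the rotation about the boresight, which no constraint involves, makes the problem hard. The relation between that rotation and swept area is classical [13], and encoding a partition problem by passing to the left or right of obstacles goes back at least to [14]. The setting is taken from [1], but none of its results is used. The main contributions, all for one boresight, disjoint cones, and data in binary, are as follows:

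(i) The shortest safe reorientation is NP-hard to compute (Theorem 1). Rate-limited fixed-time tracking within an error envelope, posed with a margin and a reference that may cross the cones, is PSPACE-complete (Theorem 2). Both results are purely kinematic.

(ii) Under a Euclidean torque bound, the fastest rest-to-rest maneuver is NP-hard to compute for every fixed spacecraft with algebraic parameters. For a principal-axis boresight, deciding safety without any deadline is also NP-hard (Theorem 3). Corollary 1 treats offline preprocessing and the cost of accuracy.

## II. Preliminaries and Problem Statement

### A. Notations

The standard basis is $e_1,e_2,e_3$, and $x^\times y=x\times y$. The distance between two attitudes is the angle of their relative rotation. Longitude and latitude on $\mathbb S^2$ refer to the pole $e_3$. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$. The space $H_0^2(I)$ consists of the $H^2$ functions that vanish with their first derivative at both ends of $I$. They are extended by zero.

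The positive constants $C$ and those in $O(\cdot)$ depend only on the spacecraft. Each reduction starts from an instance of numerical size $\Lambda\ge2$ and uses
$$h=\Lambda^{-k_0},\qquad \eta=h^{5/2},\qquad \varepsilon=h^3 .$$
A quantity is $\tilde O(h^p)$ if it is bounded by $\Lambda^Ch^p$, with $C$ independent of $k_0$. The integer $k_0$ is a large constant, chosen last. Thus $\tilde O(h^p)$ is negligible against $h^q/\Lambda^C$ whenever $p>q$, and $h$ has $O(\log\Lambda)$ bits.

### B. Definitions and Lemmas

**Definition 1.** An instance of *signed subset sum* consists of positive integers $w_1,\dots,w_N$ with sum $W\ge2$ and an integer $s$ with $|s|\le W$. It asks whether $\sum_i\sigma_iw_i=s$ for some $\sigma\in\{\pm1\}^N$. Here $\Lambda=W$.

**Definition 2.** An instance of *interval reachability* consists of integers $0\le c_0<B$ and at least two moves $(l,r,w)$. A move takes any integer $c\in[l,r]$ to $c+w$, where $[l,r]$ and $[l+w,r+w]$ lie in $[0,B-1]$. It asks whether $0$ is reachable from $c_0$. Here $\Lambda$ is $B$ plus the number of moves.

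**Lemma 1.**
(i) Signed subset sum is NP-hard, even for $s=0$.
(ii) Interval reachability is PSPACE-hard.
(iii) For each $k\ge3$ there is a list of weights, computable in time polynomial in $k$, such that exact cover by triples on $k$ points reduces to signed subset sum with these weights.

*Proof.* (i) The case $s=0$ is Partition [15].

(ii) Fearnley and Jurdziński [16] prove that reachability is PSPACE-complete for automata with one bounded counter, where each transition adds an integer and is enabled on an interval, all numbers being in binary. Number the configurations consecutively from $1$, state by state. Each transition becomes a move. Add a move from the target configuration to $0$.

(iii) A statement of this kind is due to Lobstein [17]. Use a base larger than $2k^3$, so that no carries occur, with one digit for each point and one for each triple. Give every triple two weights. Both have a $1$ in its own digit, and the first also has a $1$ at each of its points. Let $t$ have a $1$ at every point and at every triple of the given family. A subset sums to $t$ exactly when the family contains an exact cover. Take $s=2t-W$. ∎

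### C. Spacecraft Attitude Kinematics and Dynamics

The spacecraft obeys
$$\dot R=R\omega^\times,\qquad J\dot\omega=J\omega\times\omega+\tau+\tau_d. \tag{1}$$
The inertia $J=J^\top>0$, the boresight $g\in\mathbb S^2$, and the bounds $\bar\tau>\bar\tau_d\ge0$ are fixed and algebraic. A *feedback* is a Borel function $\tau(t,R,\omega)$ with $|\tau|\le\bar\tau$. A *disturbance* is a measurable function with $|\tau_d|\le\bar\tau_d$. Solutions are those of Filippov [18]. The inertial momentum $H=RJ\omega$ satisfies $\dot H=R(\tau+\tau_d)$.

**Lemma 2.** Let $\tau_0=\bar\tau-\bar\tau_d$. Any motion with $|\dot H|\le\tau_0$ is reproduced from its initial state by some feedback, for every disturbance. Conversely, every feedback has, from every initial state and for some disturbance, a solution with $|\dot H|\le\tau_0$.

*Proof.* For a motion $(R^\circ,H^\circ)$, use the integral sliding-mode law [19]
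$$\tau=R^\top\Big(\dot H^\circ-\bar\tau_d\frac{H-H^\circ}{|H-H^\circ|}\Big),\qquad 0/0=0 .$$
Then $|H-H^\circ|^2$ does not increase, so $H=H^\circ$. Uniqueness for $\dot R=R(J^{-1}R^\top H^\circ)^\times$ gives $R=R^\circ$.

Conversely, let $F$ be the Filippov regularization of a feedback. The inclusion with total torque in $(\tau_0/\bar\tau)F$ has a solution [18, §7]. It solves (1) with $\tau(t)\in F$ and $\tau_d=-(\bar\tau_d/\bar\tau)\tau$. ∎

### D. Attitude Pointing Constraints and Forbidden Regions

A *cone* is an open disc on $\mathbb S^2$. A motion is *safe* if $b=Rg$ never enters a cone.

**Assumption 1.** The cones are constant in time and have pairwise disjoint closures.

A *wall* is specified by a meridian, a latitude $\beta\in(-\pi/2,\pi/2)$, one or two slit centers at latitudes $\beta+\tilde O(h)$, and a half-width $\gamma\in[\eta,h^{3/2}]$. Take the arc of the meridian within $h^{3/4}$ of $\beta$. Delete the intervals of half-width $\gamma$ about the slit centers. Each remaining arc is the diameter of one cone.

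Below, two slit centers are always at least $h/\Lambda^C$ apart, and two walls at least $h^{1/3}/\Lambda^C$ apart. Hence Assumption 1 holds. A safe boresight that meets the meridian at latitude $\beta+\tilde O(h)$ is within $2\gamma$ of a slit center, even if the cones are perturbed by $O(\varepsilon)$.

### E. Problem Statement

The input consists of cones satisfying Assumption 1 and the data listed below, all specified by rational numbers in binary.

**Problem 1 (shortest reorientation).** Given $R_0,R_d,T$, is there a safe motion with $|\omega|\le1$, $R(0)=R_0$, and $R(T)=R_d$?

**Problem 2 (fixed-time tracking).** Given $R_0,T,\Omega,\Theta$, put $R_d(t)=\exp(\Omega te_3^\times)$. Is there a safe motion with $|\omega|\le1$ and $R(0)=R_0$ that stays within $\Theta$ of $R_d(t)$ on $[0,T]$ and has $R(T)=R_d(T)$? The reference need not be safe.

**Problem 3 (torque-limited reorientation).** Given $R_0,\omega_0,R_d,T$, is there a feedback under which, for every disturbance, every solution from $(R_0,\omega_0)$ is safe on $[0,T]$ and ends at $(R_d,0)$?

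**Problem 4 (safety).** Given $R_0,\omega_0$, is there a feedback under which, for every disturbance, every solution from $(R_0,\omega_0)$ is safe for all $t\ge0$?

Each instance also contains a margin $\varepsilon\in(0,1)$. The *tightened* instance enlarges the cone radii by $\varepsilon$, reduces $\Theta$ by $\varepsilon$, and multiplies the rate or torque bound by $1-\varepsilon$. The *relaxed* instance makes the opposite changes and allows a terminal error $\varepsilon$. An algorithm must accept if the tightened instance is solvable and reject if the relaxed one is not. Hardness in this form implies hardness of the exact question.

The reductions are described with real data, computable in polynomial time, which are then rounded to accuracy $h^4$. This rounding is harmless. The infeasibility proofs allow errors $O(\varepsilon)$. A feasible motion is adjusted to rounded endpoints by multiplying it by a curve $\tilde O(h^4)$-close to the identity in $C^2$, and the clearance and spare actuation obtained below absorb this change.

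## III. The Roll Angle as a Register on SO(3)

Choose body axes with $g=e_1$. Let $\lambda$ and $\theta$ be the longitude and latitude of $b$, and define the roll $\psi$ by
$$R=\exp(\lambda e_3^\times)\exp(-\theta e_2^\times)\exp(-\psi e_1^\times).$$
Then
$$|\omega|^2=|\dot b|^2+(\dot\psi-\dot\lambda\sin\theta)^2. \tag{2}$$
A motion is *twist-free* if the last term vanishes. The roll then grows by the signed area between the boresight path and the equator.

Divide the equatorial arc $0\le\lambda\le\Phi$ into $N$ equal *blocks*. Either $\Phi=1$ and the arc is traversed $M=1$ times, or $\Phi=2\pi$, $N\ge30$, and it is traversed $M$ times. In both cases $N,M=\tilde O(1)$. Each block allows one increment $w$, or two increments $\pm w$ with $w\ge1/2$, all of size $\tilde O(1)$. Define $\theta(w)$ by
$$\tan\frac{hw}{4}=\tan\frac{\Phi}{4N}\,\tan\frac{\theta(w)}2. \tag{3}$$
By the area formula for right spherical triangles, the isosceles triangle over the block with apex at latitude $\theta(w)$ has signed area $hw$.

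Place walls with $\beta=0$ and $\gamma=\eta$ as follows. At each end of a block there is one slit, at latitude $0$. At its middle there is a slit at $\theta(w)$ for each allowed $w$. A *run* selects an allowed increment at each passage of a block. It determines a geodesic polygon through slit centers.

**Lemma 3.**
(i) All polygons have the same length $ML$, where $L=\Phi+\tilde O(h^2)$, and clear all cones by $\eta/2$. On a twist-free motion along a polygon, $\psi$ grows by $hw/2$ on each leg of a block with increment $w$.

(ii) Suppose a motion is safe for the relaxed cones, has latitude $\tilde O(h)$, and satisfies $\int|\omega|\le ML+\tilde O(\eta)$. Suppose that $(\lambda,\theta)$, with $\lambda$ lifted to $\mathbb R$, goes from $(0,0)$ to $(M\Phi,0)$ up to $O(\eta)$. Then there is a run such that, at both endpoints and at the first arrival at each intermediate wall, the attitude is within $\tilde O(h^{5/4})$ of that of the twist-free motion along its polygon with the same initial roll.

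*Proof.* (i) The two routes through a block are mirror images, so they have equal length. The estimate for $L$ follows from $\theta(w)=\tilde O(h)$, and the roll increment from (2) and (3).

A cone of radius $r\le h^{3/4}$ has its center on the meridian of its wall, at distance at least $r+\eta$ from the vertex there. The adjacent legs meet that meridian at angle $\pi/2+\tilde O(h)$. Their distance from the center is therefore at least $r+\eta-\tilde O(h^{11/4})\ge r+\eta/2$. The other legs are farther away.

(ii) The first arrivals occur in order, each within $2\eta$ of a slit center. These centers define a run. Move the corresponding attitudes and both endpoint attitudes by $O(\eta)$, keeping their roll, so that the boresights lie exactly at the vertices. If $\phi_j$ are the distances between consecutive attitudes, then $\sum_j\phi_j\le ML+\tilde O(\eta)$.

The $j$th relative rotation is the twist-free rotation along a leg of length $\ell_j$, composed with a rotation through some $\chi_j\in[-\pi,\pi]$ about the boresight. The two axes are perpendicular, so quaternion multiplication gives
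$$\cos(\phi_j/2)=\cos(\ell_j/2)\cos(\chi_j/2).$$
Thus $\phi_j\ge\ell_j$. Since $\sum_j\ell_j=ML$, each $\phi_j-\ell_j$ is $\tilde O(\eta)$, and hence $\chi_j=\tilde O(\eta^{1/2})$. Summing over the $\tilde O(1)$ legs proves the claim. ∎

**Theorem 1.** Problem 1 is NP-hard.

*Proof.* Given a signed subset sum instance, take $\Phi=M=1$ and let block $i$ allow $\pm w_i$. Put
$$R_0=\exp(hse_1^\times),\qquad R_d=\exp(e_3^\times),\qquad T=L+\eta .$$
The roll must go from $-hs$ to $0$. If $\sum\sigma_iw_i=s$, the twist-free motion at constant speed $L/T$ along the corresponding polygon solves the tightened instance.

Conversely, a solution of the relaxed instance has a boresight path of length at most $1+\tilde O(h^2)$. A path joining the ends of the unit equatorial arc through latitude $\theta$ has length at least $1+\theta^2/C$. Hence the latitude is $\tilde O(h)$. Lemma 3(ii) gives signs with $h(\sum\sigma_iw_i-s)=\tilde O(h^{5/4})$ modulo $2\pi$. The integer in parentheses is at most $2W$ in absolute value, so it is zero. ∎

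An error envelope permits the register to be tested as well as changed. The next lemma shows that a fixed list of additions and interval tests is enough for general computation.

**Lemma 4.** Given an interval reachability instance, form a program for an integer register $c$ by listing, for each move $(l,r,w)$, the instructions

1. optionally add $2B$, then test $0\le c\le r+2B$;
2. optionally add $-4B$, then test $l-2B\le c\le B-1$;
3. optionally add $2B+w$, then test $0\le c\le B-1$.

The instance is positive exactly when $B$ repetitions of the program can take $c_0$ to $0$ with all tests passed.

*Proof.* Start with $c\in[0,B-1]$. If the first addition is skipped, the tests force the other two to be skipped, since $w>-B$. If it is made, the first test requires $c\le r$. The second test then forces the second addition and requires $c\ge l$. The third forces the last addition, leaving $c+w$. So the three instructions either do nothing or apply the move legally. A shortest sequence of moves has fewer than $B$ terms. ∎

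**Theorem 2.** Problem 2, with $T$ and the margin in binary, is PSPACE-complete.

*Proof.* *Construction.* Take $\Phi=2\pi$ and $M=B$. Let $N$ be $15$ times the number of moves, and put
$$G=10NB,\quad \Theta=hG,\quad T=ML+\eta,\quad \Omega=2\pi M/T,\quad R_0=\exp(-hc_0e_1^\times).$$
Represent an optional addition of $u$ by two blocks, allowing $u/2$ and $\pm u/2$ respectively.

For a test $c_-\le c\le c_+$, put $\bar c=(c_-+c_+)/2$ and $k=(c_+-c_-+1)/2$. Define $w$ by $\theta(w)=h\sqrt{G^2-k^2}$. Use three blocks with the single increments
$$-\bar c-w/2,\qquad w,\qquad \bar c-w/2 .$$
They leave the register unchanged. At the apex of the middle block, $\psi=h(c-\bar c)$. For integer $c$, it follows that at this apex
$$\theta^2+\psi^2\ \begin{cases}\le h^2(G^2-\frac14)&\text{if the test is passed},\\[2pt] \ge h^2(G^2+\frac14)&\text{otherwise.}\end{cases} \tag{4}$$
When $\lambda-\Omega t$, $\theta$, and $\psi$ are $\tilde O(h)$, the tracking error equals
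$$\sqrt{(\lambda-\Omega t)^2+\theta^2+\psi^2}+\tilde O(h^2). \tag{5}$$

*Positive instances.* Follow a successful run twist-free at speed $ML/T$. Then $\lambda-\Omega t=\tilde O(h^2)$ and $R(T)=R_d(T)$. It remains to check the envelope.

By (3), $\theta(w)=hw/\vartheta+\tilde O(h^3)$ with $\vartheta=2\tan(\pi/2N)\in[3/N,4/N]$. So each middle test block has $w\le41B$, and $|\psi|\le40Bh\le hG/7$ throughout. Outside the middle test blocks, $|\theta|\le2hG/3$. Inside them, $|d\theta/d\lambda|\ge hG>|\psi|$. Therefore
$$\frac{d}{d\lambda}(\theta^2+\psi^2)=2\theta\frac{d\theta}{d\lambda}+2\psi\sin\theta$$
has the sign of $\theta\,d\theta/d\lambda$, and the maximum is at the apex. By (4) and (5), the tightened instance is solved.

*Negative instances.* Suppose the relaxed instance has a solution. The envelope keeps $\lambda-\Omega t$, $\theta$, and $\psi$ of size $\tilde O(h)$, so Lemma 3(ii) applies. By (4) and (5), the resulting run passes every test. Its final register is an integer of size $\tilde O(h^{1/4})$, hence zero. This contradicts Lemma 4.

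*Membership in PSPACE.* For an arbitrary instance, divide $[0,T]$ into equal steps $t_1\le\varepsilon/(10+10|\Omega|)$. Use a grid on SO(3) of mesh $\varepsilon t_1/10$. Guess one grid attitude per step, storing only the last two and the step number. Check that:

- consecutive attitudes are within $(1-\varepsilon/2)t_1$;
- each attitude clears the cones and the envelope by $\varepsilon/2$;
- the first and last are within $\varepsilon t_1/5$ of $R_0$ and $R_d(T)$.

Evaluating these conditions to accuracy $\varepsilon t_1/100$ takes polynomial space. Rounded samples of a solution of the tightened instance pass the checks. Conversely, geodesic interpolation of an accepted sequence, with its ends replaced by the exact endpoints, solves the relaxed instance. Savitch's theorem, NPSPACE = PSPACE, completes the proof. ∎

## IV. Hardness of Torque-Limited Maneuvering and Safety

Under a torque bound, polygons cannot be followed at speed, and a general inertia destroys the roll symmetry. The reduction is therefore built from the second variation of a bang-bang maneuver.

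If $g$ is a principal axis, let $e_1=g$ and let $e_3$ be a perpendicular principal axis of least moment. Otherwise let $e_3$ be any axis of least moment. After scaling and a rotation about $e_3$,
$$J=\operatorname{diag}(K,1),\qquad g=(\cos\beta,0,\sin\beta),\qquad|\beta|<\pi/2,$$
where $K$ is a positive definite $2\times2$ matrix. Put $\kappa_j=e_1\cdot K^je_1$, $\Delta=\det K$, and $D=\operatorname{tr}K-1$. Either $K$ is diagonal with $K_{22}\ge1$, or $K\ge I$. In both cases
$$D>0,\qquad \Delta\ge\kappa_1,\qquad \kappa_4-\kappa_3\le D\kappa_3. \tag{6}$$
The last inequality holds because the eigenvalues of $K$ are at most $\operatorname{tr}K$.

Identify $\mathbb R^2$ with $e_3^\perp$ and write $Sa=e_3\times a$. Then $KS+SK=(\operatorname{tr}K)S$ and $S^\top KS=\Delta K^{-1}$. Near the identity, define $x,f\in\mathbb R$ and $a,m\in\mathbb R^2$ by
$$R=\exp(xe_3^\times)\exp(a^\times),\qquad H=\exp(xe_3^\times)(m+fe_3).$$
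Let $O_k$ denote a smooth function of $(\dot x,a,\dot a)$ that vanishes to order $k$ in $(a,\dot a)$. Expanding the exponential gives
$$\omega=\dot a+\dot xSa+\big(\dot x-\tfrac12\dot x|a|^2-\tfrac12Sa\cdot\dot a\big)e_3+O_3 .$$
Consequently,
$$\begin{aligned}
m&=K\dot a+\dot x(K-I)Sa+O_2,\\
f&=\dot x+Sa\cdot(m-\tfrac12\dot a)+O_3,\\
|\dot H|^2&=\dot f^2+|u|^2,\qquad u=\dot m+\dot xSm .
\end{aligned}\tag{7}$$
The boresight has latitude $\beta-a_2+O(|a|^2)$ and longitude $x+O(|a|)$. For $\beta=0$, its longitude is $x+\frac12a_1a_2+O(|a|^3)$.

Let $\alpha>0$ be small. Two reference rotations about $e_3$ are used:

- for Problem 3, put $\varsigma=1$, $t_f=2$, and $v=\alpha\min(t,2-t)$;
- for Problem 4, put $\varsigma=-1$, $t_f=1$, and $v=\alpha(1-t)$.

Let $x_*(t)=\int_0^tv$ and $\rho=|1-t|$. For $a\in H^2([0,t_f];\mathbb R^2)$, define
$$m[a]=K\dot a+v(K-I)Sa,\qquad u[a]=\tfrac{d}{dt}m[a]+vSm[a],\qquad P[a]=Sa\cdot(m[a]-\tfrac12\dot a),$$
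$$Q(a)=\int_0^{t_f}\big(\rho|u[a]|^2+2\varsigma\alpha P[a]\big)\,dt+Q_f(a).$$
Here $Q_f=0$ for $\varsigma=1$, and $Q_f=\alpha a_1(1)a_2(1)$ for $\varsigma=-1$. The associated symmetric bilinear form is $Q(\cdot,\cdot)$. For both the exact and the linearized variables, write $U^2=\int_0^{t_f}\rho|u|^2$. Put $m_f=|m(2)|$ for $\varsigma=1$, and $m_f=0$ otherwise.

**Lemma 5.** If $|\dot a|\le C(|a|+|m|)$ and $\big|\frac d{dt}|m|\big|\le|u|$, then
$$\|a\|_\infty+\|m\|_3\le C\big(U+|a(0)|+|m(0)|+m_f\big). \tag{8}$$
Moreover, for small $\alpha$ and every $a\in H^2$, with $C$ independent of $\alpha$,
$$Q(a)\ge-C\alpha\big(|a(0)|+|\dot a(0)|+m_f\big)^2. \tag{9}$$

*Proof.* For $t<1$, the Cauchy–Schwarz inequality gives $|m(t)|\le|m(0)|+U\sqrt{\log(1/\rho)}$. For $t>1$ the same bound holds with $m(2)$. This controls $\|m\|_3$, and Gronwall's inequality controls $a$. The linearized variables satisfy the hypotheses, and $Q\ge U^2-C\alpha(\|a\|_\infty+\|m\|_3)^2$. Inserting (8) and absorbing the multiple of $\alpha U^2$ gives (9). ∎

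Put $n=SK^2e_1$ and write $a=ze_1+yn$, so that $a_2=\kappa_2y$. The walls will constrain $y$ and leave $z$ free. Let $j(z)=(z(0),\dot z(0))$. The next lemma shows that $z$ couples separate excursions of $y$ through their total integral, with a positive coefficient for every inertia.

**Lemma 6.** For small $\alpha$ there are a vector $j_*=O(\alpha)$ and a number $\Gamma\ge\alpha^2/C$ with the following property. Divide $[0,\delta]$, $\delta\le1/4$, into $N$ equal intervals $I_i$. To each $y\in H_0^2(I_i)$ one can assign, linearly, a function $X(y)=z_ye_1+yn$ vanishing to the right of $I_i$, such that:

(i) $j(z_y)=j_*\int y+O(\delta\|y\|_1)$.

(ii) The form $q_i(y)=Q(X(y))+\Gamma(\int y)^2$ equals $(1+O(\delta))|Kn|^2\|\ddot y\|_2^2$.

(iii) Suppose $a=ze_1+yn$ has $j(z)=sj_*$ and $y_i=y|_{I_i}\in H^2_0(I_i)$ for all $i$. Put $Y=\sum\int y_i$, $V=\sum\|y_i\|_1$, and $\tilde a=a-\sum X(y_i)$. Then
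$$Q(a)=\sum_iq_i(y_i)-\Gamma s^2+\Gamma(Y-s)^2+Q(\tilde a)+O\big(\delta(V+|s|)^2\big). \tag{10}$$

*Proof.* On $[0,1)$ the coefficients of $Q$ are polynomials in $t$. Extend them to negative $t$. Write $v=\varsigma\alpha\nu$, so that $\nu=t$ or $\nu=t-1$. Then
$$u[a]=K\ddot a+DvS\dot a+\dot v(K-I)Sa+O(\alpha^2),$$
and the Euler–Lagrange operator of $Q$ is
$$\mathcal La=K(\rho u)''+DS(v\rho u)'-\dot vS(K-I)\rho u-\dot vDS\dot a+O(\alpha^2).$$
Its fourth-order coefficient is exactly $\rho K^2$. Define $\mathcal Az=e_1\cdot\mathcal L(ze_1)$ and $\mathcal Cz=n\cdot\mathcal L(ze_1)$. Then $\mathcal Az=\kappa_2(\rho\ddot z)''+O(\alpha)$. Since $n\cdot K^2e_1=0$, the operator $\mathcal C$ has order at most three.

The identities $n\cdot KSe_1=\Delta\kappa_1$, $n\cdot K^2Se_1=\Delta^2$, and $n\cdot SK^je_1=\kappa_{j+2}$ give
$$\mathcal Cz=\varsigma\alpha\big[c_1(\rho\nu\dot z)''+c_2(\rho z)''+c_3(\nu\rho\ddot z)'-c_4\rho\ddot z-c_5\dot z\big]+O(\alpha^2),$$
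where
$$c_1=D\Delta\kappa_1,\quad c_2=\Delta(\Delta-\kappa_1),\quad c_3=D\kappa_3,\quad c_4=\kappa_4-\kappa_3,\quad c_5=D\kappa_2 .$$

Let $\mathcal A\zeta=0$ on $[0,1/2]$ and put $\mu=\rho\ddot\zeta$. For $z$ vanishing beyond $1/2$, integration by parts gives
$$Q(\zeta e_1,ze_1)=-p(\zeta)\cdot j(z),\qquad p(\zeta)=\kappa_2(-\dot\mu(0),\mu(0))+O(\alpha),$$
where the remainder is linear in the Cauchy data of $\zeta$. Thus $(j,p)$ are coordinates on the solution space of $\mathcal A\zeta=0$. With $\nu_0=\nu(0)\in\{0,-1\}$,
$$(\mathcal C\zeta)(0)=\varsigma\alpha\big[(c_1+c_3)\nu_0\dot\mu(0)+b_2\mu(0)-b_1\dot\zeta(0)\big]+O(\alpha^2),$$
$$b_1=2c_1+2c_2+c_5,\qquad b_2=(2-\nu_0)c_1+c_2+c_3-c_4 .$$
Both $b_1$ and $b_2$ are positive by (6). Define $j_*,p_*$ by $(\mathcal C\zeta)(0)=j_*\cdot p(\zeta)-p_*\cdot j(\zeta)$. Up to $O(\alpha^2)$,
$$j_*=\frac{\varsigma\alpha}{\kappa_2}\big(-(c_1+c_3)\nu_0,\ b_2\big),\qquad p_*=\varsigma\alpha(0,b_1).$$
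Set $\Gamma=p_*\cdot j_*=\alpha^2b_1b_2/\kappa_2+O(\alpha^3)$.

Let $z_y$ solve $\mathcal Az=-\mathcal C^*y$ and vanish to the right of $I_i$, where $\mathcal C^*$ is the formal adjoint. The Cauchy kernel of $\mathcal A$ vanishes to third order on the diagonal. Variation of constants and three integrations by parts therefore give
$$z_y(t)=\int_t^\delta k(t,t')y(t')\,dt'\qquad(t\le\delta), \tag{11}$$
with a fixed analytic kernel $k$. To the left of $I_i$, $z_y$ agrees with a solution $Z_y$ of $\mathcal AZ=0$. Since $e_1\cdot\mathcal LX(y)=0$ in the sense of distributions,
$$Q(X(y),ze_1)=-p(Z_y)\cdot j(z)\qquad\text{for all }z\in H^2. \tag{12}$$

(i) In (12), let $z$ agree on $[0,1/2]$ with a solution $\zeta$. The left side is $\int y\,\mathcal C\zeta-p(\zeta)\cdot j(Z_y)$. Hence
$$j(Z_y)\cdot p(\zeta)-p(Z_y)\cdot j(\zeta)=\int y\,\mathcal C\zeta .$$
Replacing $\mathcal C\zeta$ by its value at $0$ shows that
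$$(j,p)(Z_y)=(j_*,p_*)\int y+O(\delta\|y\|_1). \tag{13}$$

(ii) By (12),
$$Q(X(y))=Q(yn)+\int y\,\mathcal Cz_y-p(Z_y)\cdot j(Z_y). \tag{14}$$
The first term is $(1+O(\delta))|Kn|^2\|\ddot y\|_2^2$ by Poincaré's inequality. Formula (11) gives $\|z_y\|_{H^3(I_i)}\le C\|\ddot y\|_2$. Since $\|y\|_2\le\delta^2\|\ddot y\|_2$, the remaining terms of $q_i$ are $O(\delta^2\|\ddot y\|_2^2)$.

(iii) Write $Y_i=\int y_i$. For $k<i$, the function $X(y_i)$ has no $n$-component on the support of $X(y_k)$. Likewise $\tilde a$ has none on $[0,\delta]$. Thus (12) and (13) give
$$Q(X(y_k),X(y_i))\approx-\Gamma Y_kY_i,\qquad Q(X(y_i),\tilde a)\approx-\Gamma Y_i(s-Y),$$
with errors summing to $O(\delta(V+|s|)^2)$. Expanding $Q(\sum X(y_i)+\tilde a)$ proves (10). ∎

From now on $\alpha$ is a fixed small rational number, depending only on the spacecraft. Given a signed subset sum instance, let $\delta=\delta_0W^{-2}$ and $\ell=\delta/N$, where $\delta_0$ is a small rational constant chosen after $\alpha$. Call $a=ze_1+yn$ *admissible* if $j(z)=sj_*$, $m_f\le\delta$, and each $y_i$ lies in $H_0^2(I_i)$ and has midpoint value $\pm2w_i/\ell$.

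**Lemma 7.** One can compute in polynomial time a rational $E=\tilde O(1)$ with the following properties.

(i) For a positive instance, some admissible $a^\circ$ has $Q(a^\circ)\le E-\Gamma/30$, vanishes for $t\ge1/2$, and is $\tilde O(1)$ together with its first two derivatives.

(ii) For a negative instance, every admissible $a$ has $Q(a)\ge E+\Gamma/30$.

*Proof.* Let $y_i^*$ minimize $q_i$ subject to the midpoint value $2/\ell$, and let $q_i^*=O(\ell^{-5})$ be the minimum. The corresponding minimizer of $\|\ddot y\|_2^2$ is a nonnegative cubic spline of integral $1$. By Lemma 6(ii), $y_i^*$ differs from it by a relative error $O(\delta)$ in the norm $\|\ddot y\|_2$. Since $\|y\|_1\le\ell^{5/2}\|\ddot y\|_2$, both $\int y_i^*$ and $\|y_i^*\|_1$ are $1+O(\delta)$. Put
$$E_0=\sum_iw_i^2q_i^*-\Gamma s^2 .$$

To compute $E_0$, replace the analytic kernels in (14) by Taylor polynomials of a fixed degree, changing $q_i$ by a relative error $O(\delta^{12})$. Their coefficients, like $j_*$ and $\Gamma$, are fixed algebraic numbers. In the inner product $\int\ddot y_1\ddot y_2$, the resulting form has operator $|Kn|^2(I+\mathcal T)$ with $\|\mathcal T\|=O(\delta)$. The operator $\mathcal T$ preserves piecewise polynomials with a break at the midpoint, and raises their degree by a bounded amount.

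Apply twelve terms of the Neumann series for $(I+\mathcal T)^{-1}$ to the cubic spline, and normalize the midpoint value. A bounded number of arithmetic operations thus gives a piecewise polynomial $y_i^\flat$ of bounded degree, and a number, that approximate $y_i^*$ and $q_i^*$ with relative error $O(\delta^{12})$. As $\ell\ge\delta^2$, this determines $E_0$ up to $O(\delta)$. Choose $E$ within $\Gamma/100$ of $E_0+\Gamma/10$.

(i) Take $y_i=\sigma_iw_iy_i^\flat$, where $\sum\sigma_iw_i=s$. Then $Y=s+O(\delta W)$ and $V=O(W)$. By Lemma 6(i), the initial data of $\sum X(y_i)$ differ from the required ones by $O(\delta W)$. Correct them by taking $\tilde a$ to be $e_1$ times an affine function times a fixed cutoff supported in $[0,1/2]$. Then (10) gives $Q(a^\circ)=E_0+O(\delta W^2)\le E_0+\Gamma/20$. The derivative bounds follow from (11) and the bounded degree of $y_i^\flat$.

(ii) Write $y_i=\sigma_iw_iy_i^*+r_i$, where $r_i$ vanishes at the midpoint, and put $r=\sum\|r_i\|_1$. Minimality makes $r_i$ orthogonal to $y_i^*$ for $q_i$. Hence
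$$\sum q_i(y_i)\ge\sum w_i^2q_i^*+\delta^{-5}r^2/C .$$
Also $V\le CW+r$. Since $|\sum\sigma_iw_i-s|\ge1$, we have $(Y-s)^2\ge\frac12-C(\delta W+r)^2$.

The initial data of $\tilde a$ are $(s-Y)j_*+O(\delta V)$. Because $j_*=O(\alpha)$ and $\Gamma\ge\alpha^2/C$, inequality (9) gives, for small $\alpha$,
$$Q(\tilde a)\ge-\tfrac12\Gamma(Y-s)^2-C\delta^2(V+1)^2 .$$
Insert these estimates in (10). The term $\delta^{-5}r^2/C$ absorbs all other multiples of $r^2$, leaving
$$Q(a)\ge E_0+\Gamma/4-C\delta W^2\ge E_0+\Gamma/5 .\qquad∎$$

**Theorem 3.** Fix any algebraic $J>0$, $g\in\mathbb S^2$, and $\bar\tau>\bar\tau_d\ge0$.

(i) Problem 3 is NP-hard, even for $\omega_0=0$.
(ii) If $g$ is a principal axis of $J$, then Problem 4 is NP-hard.

*Proof.* Rescale time so that $\tau_0=\alpha+\eta$. By Lemma 2, it suffices to study motions subject to a bound on $|\dot H|$. Tightening or relaxing changes that bound by $O(\varepsilon)$.

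*Construction.* For $i=1,\dots,N$, place walls with latitude $\beta$ and $\gamma=h^{3/2}$ at the longitudes $x_*(t)$ of three *nodes*:

- at $t=i\ell$ and at $t=i\ell+h^{1/3}$, one slit at $\beta$;
- at $t=(i-\frac12)\ell$, two slits at $\beta\pm2\kappa_2hw_i/\ell$.

For Problem 3, set $T=2$ and $R_d=\exp(\alpha e_3^\times)$. For Problem 4, where $\beta=0$, add as a cone the hemisphere of longitudes $(\alpha/2,\alpha/2+\pi)$. It is disjoint from the walls.

All admissible functions have the same initial values $(a_0,\dot a_0)$, and hence the same initial value $P_0$ of $P$. Define the initial state by
$$a(0)=ha_0,\qquad\dot a(0)=h\dot a_0,\qquad x(0)=\frac{\varsigma h^2E}{2\alpha},\qquad\dot x(0)=v(0)-h^2P_0 .$$
For $\varsigma=1$ and $s=0$, this is a state of rest.

*Positive instances.* Take $a^\circ$ from Lemma 7(i), and on $[0,1/2]$ set
$$a=ha^\circ,\qquad\dot x=v+h^2(\varphi-P[a^\circ]),\qquad\varphi(t)=-\frac{\varsigma}{2\alpha}\int_0^t|u[a^\circ]|^2 .$$
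By (7), $\dot f=\varsigma\alpha+h^2\dot\varphi+\tilde O(h^3)$ and $u=hu[a^\circ]+\tilde O(h^2)$. The terms of order $h^2$ in $\dot f^2+|u|^2$ cancel, so $|\dot H|=\alpha+\tilde O(h^3)$.

For $t\ge1/2$, keep $a=0$ and take
$$\dot x=\begin{cases}\min\{\alpha t+h^2\varphi(\frac12),\ \alpha(2-t)\},&\varsigma=1,\\[2pt] \max\{\alpha(1-t)+h^2\varphi(\frac12),\ 0\},&\varsigma=-1.\end{cases}$$
Here $|\dot H|\le\alpha$. Since $\int_0^1(\varphi-P[a^\circ])=-\varsigma Q(a^\circ)/(2\alpha)$, the body comes to rest at
$$x=x_*(t_f)+\frac{\varsigma h^2}{2\alpha}\big(E-Q(a^\circ)\big)+\tilde O(h^4).$$
For $\varsigma=-1$, it stops at least $h^2/C$ short of the hemisphere. For $\varsigma=1$, it overshoots the target by $\tilde O(h^2)$. Capping $\dot x$ at a suitable constant just below its peak makes $x(2)=\alpha$.

Throughout, $x-x_*=\tilde O(h^2)$. Whenever the boresight is within $O(h^{3/4})$ of a wall, $t$ is therefore within $\tilde O(h^{3/4})$ of its node. Also $y=\tilde O(h^{2/3})$ at the nodes $i\ell+h^{1/3}$. So the latitude is then within $\tilde O(h^{5/3})<\gamma/2$ of a slit center. Each cone lies in the latitude band of its diameter, and is cleared by $\gamma/2$. The tightened instance is solved.

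*Negative instances.* Suppose a motion with $|\dot H|\le\alpha+2\eta$ solves the relaxed instance. On $[0,t_f]$ we have $|H|\le C\alpha$. Hence the motion stays in the coordinate chart, and $\xi=(a,m)$ satisfies $|\xi|\le C\alpha$. By (7), $|\dot a|\le C|\xi|$ and $|f-\dot x|\le C|\xi|^2$, so (8) applies. Moreover,
$$|\dot f|\le\alpha-\frac{|u|^2}{2\alpha}+O(\eta). \tag{15}$$

Put $A=\varsigma\int_0^{t_f}(v-f)$. Integration by parts gives
$$\int_0^2f=f(0)+f(2)+\int_0^2(1-t)\dot f,\qquad\int_0^1f=f(0)+\int_0^1\rho\dot f .$$
Combining the relevant identity with (15) yields the first inequality in
$$U^2-O(\eta)\le2\alpha A\le h^2E-2\varsigma\alpha\int_0^{t_f}(f-\dot x)-Q_f(a)+O\big(\eta+\alpha\|a\|_\infty^3\big). \tag{16}$$
For $\varsigma=1$, the second inequality follows from $x(2)=\alpha+O(\varepsilon)$. For $\varsigma=-1$, it follows because the longitude at $t=1$ is at most $\alpha/2+O(\varepsilon)$.

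By (8) and (16), $U^2\le\tilde O(h^2)+C\alpha U^2$. For small $\alpha$ this gives
$$U+\|a\|_\infty+\|m\|_3=\tilde O(h),\qquad A=\tilde O(h^2).$$
By (15) and the boundary values of $f$, we have $\varsigma(v-f)\ge-O(\eta)$ pointwise. Thus $\|f-v\|_1=\tilde O(h^2)$ and $\|x-x_*\|_\infty=\tilde O(h^2)$. Since $f-v$ is Lipschitz, also $\|f-v\|_\infty=\tilde O(h)$.

Let $\hat a$ solve the linear equation $u[\hat a]=u/h$ with initial values $(a_0,\dot a_0)$. By (7), $\xi$ satisfies the same first-order linear system as $h(\hat a,m[\hat a])$, up to a forcing term bounded by $C(|f-v||\xi|+|\xi|^2)$. This term has $L^1$ norm $\tilde O(h^2)$. Gronwall's inequality gives $\xi=h(\hat a,m[\hat a])+\tilde O(h^2)$ uniformly. Therefore
$$\int(f-\dot x)=h^2\int P[\hat a]+\tilde O(h^3),$$
and (16) becomes
$$Q(\hat a)\le E+\tilde O(h^{1/2}). \tag{17}$$
In addition, $\hat a$ has $m_f=\tilde O(h)$, and its $H^2$ norm on $[0,1/2]$ is $\tilde O(1)$.

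The longitude is $x_*+\tilde O(h)$, and $\dot x_*\ge\Lambda^{-C}$ near each node. So the boresight meets each wall meridian within time $\tilde O(h)$ of the node, at latitude $\beta+\tilde O(h)$. It must pass through a slit. Hence the $y$-component of $\hat a$ is within $\tilde O(h^{1/2})$ of $\pm2w_i/\ell$ at the midpoints, and within $\tilde O(h^{1/2})$ of $0$ at the other nodes.

The mean value theorem on $[i\ell,i\ell+h^{1/3}]$ and the $H^2$ bound now give $\dot y(i\ell)=\tilde O(h^{1/6})$. Subtracting a piecewise cubic correction, supported in $[0,2\delta]$ and of $H^2$ norm $\tilde O(h^{1/6})$, makes $\hat a$ admissible. By (17), the corrected function has $Q\le E+\tilde O(h^{1/6})$. This contradicts Lemma 7(ii).

Lemma 1(i) completes the proof. ∎

**Remark 1.** For a principal-axis boresight, Theorem 3(i) remains true if the final roll is left free. The argument uses only that $x(2)-\alpha$ and $H(2)$ are $O(\varepsilon)$, and for $\beta=0$ this follows from the final boresight and rate. So a torque bound makes even boresight alignment NP-hard.

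## V. Results and Discussions

The reductions also show what offline computation and finer discretization can achieve.

**Corollary 1.** Consider Problem 1, Problem 3, or Problem 4 with a principal-axis boresight.

(i) For each $k$ one can fix all data except the initial state, with size polynomial in $k$, so that the following holds. If circuits of size polynomial in $k$ and in the length of the initial state answer the problem, then NP ⊂ P/poly.

(ii) Under the strong exponential time hypothesis, there is $r>0$ such that no algorithm solves the problem in time $\varepsilon^{-r}$ times a polynomial in the input length.

*Proof.* (i) In Theorems 1 and 3, the number $s$ enters only the initial state. Use the weights of Lemma 1(iii), and the NP-completeness of exact cover by triples [15].

(ii) Under this hypothesis, subset sum with $N$ items and target $t$ cannot be solved in time $t^{1-\epsilon}2^{o(N)}$ for any $\epsilon>0$ [20]. Items larger than $t$ may be discarded, so $W\le Nt$. The reductions have $\varepsilon=W^{-3k_0}$. Take $r=1/(6k_0)$. ∎

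Part (i) places no limit on the effort spent constructing the circuits. It applies to any precomputed value function or barrier function whose sign is meant to identify exactly the states from which the task is feasible.

**Example 1.** The simulations in [1] use $J=\operatorname{diag}(250,400,300)$ and $g=e_1$. Here $K=\operatorname{diag}(5/6,4/3)$, $D=7/6$, and $\Delta=10/9$. Both parts of Theorem 3 and Remark 1 apply to this spacecraft, for any algebraic torque bound exceeding the disturbance bound.

The scope of the results is limited in three ways. First, the number of cones grows, and their sizes and gaps are exponentially small in the input length. The results therefore say nothing about three cones, and they are compatible with approximation schemes polynomial in $1/\varepsilon$, of the kind known for point masses [21]. Second, Theorem 2 uses exponentially many revolutions of a reference that crosses the cones. Third, membership in NP is not claimed for Problems 1, 3, and 4.

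## VI. Conclusions

One boresight and disjoint cones already make optimal attitude maneuvering NP-hard. Under a rate bound, the roll angle sums the choices made at the cones, and an error envelope turns it into a memory that makes fixed-time tracking with binary deadline and margin PSPACE-complete. Under a torque bound, an analogous coupling is present for every inertia matrix. It makes the best rest-to-rest deadline NP-hard to compute, and for a principal-axis boresight it does the same for the largest safe set. Unless P = NP, a polynomial-time planner or safety certificate for these problems must concede some margin.
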